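# How Far Does the Generalizability Score Generalize?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a study overlaps poorly with a target population, a generalizability score can be used to select the target subpopulation with the smallest efficiency bound. We ask how far this subpopulation lies from the study itself. For a randomized trial whose covariates differ from the target's by a normal location shift, every standardized mean difference between the selected subpopulation and the trial participants is below 0.35. The differences tend to zero as the target moves away. For observational studies with logistic scores and any log-concave target, the selected subpopulation stays within an absolute constant of the study's own overlap population, in every dimension. These facts are cases of a trade-off that holds for all subsets. For strongly log-concave targets, inflating the bound by a factor $K$ allows a squared Wasserstein distance of at most $2\log K+4.44$, and the coefficient 2 is optimal. We also give a sharp inequality that needs no distributional assumption.

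*Keywords:* Generalizability; Log-concavity; Overlap weights; Transport inequality; Trimming.

## 1. Introduction

Generalization is meant to replace the average treatment effect (ATE) among study participants with the ATE in a target population. With limited covariate overlap, the target ATE cannot be estimated precisely, and a common remedy is to restrict it to a subpopulation. Crump and others (2009) found the variance-minimizing restriction for a single population. Chen, Chen and Yu (2021) solved the two-population problem. Their optimal subset is a sublevel set of a *generalizability score*, which combines the participation probability and the propensity score.

Later work has refined this approach. Khan and Ugander (2022) allow heteroscedasticity, while Parikh and others (2025) and Liu and others (2026) minimize variance criteria over trees. It is well understood that such methods change the estimand (Crump and others, 2006). The change is usually summarized by the proportion retained, a measure that Poirier and Słoczyński (2024) extend to weighted estimands.

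The proportion retained does not say whether any generalization has taken place. The target individuals who are cheapest to include are those who resemble the participants, so minimizing variance pulls the estimand back toward the study. We ask how much of the distance from source to target survives this pull. To our knowledge, the question has not been studied.

Under standard models, only a bounded distance survives, however far away the target is. We also determine what it costs to go further. The resulting bounds hold for every subset, including those given by larger cut-offs or by trees.

Existing tools do not give this conclusion. D'Amour and others (2021) bound covariate imbalance in terms of a bound on the density ratio. The transport inequality of Talagrand (1996) bounds distance in terms of a divergence. Both quantities diverge for the selected subpopulation as the target recedes. Our comparison of a trimmed population with a weighted one is a form of the equivalence of ensembles in statistical physics, which De Palma and Rouzé (2022) approach through transport inequalities. The closest geometric result we know is Proposition 2.3 of Kolesnikov and Milman (2018). It compares the barycenters of a log-concave law and of its level sets, with a loss logarithmic in the dimension. Our main step is an inequality between the optimal efficiency bound and the entropy of a random cut-off.

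Section 2 sets out the framework and Section 3 states the results. Section 4 gives a numerical illustration, followed by a discussion in Section 5. All proofs are in Section 6.

## 2. Preliminaries

### 2.1 Notations and assumptions

Let $S=1$ indicate the source and $S=0$ the target. Covariates $X$ take values in $\mathcal X\subset\mathbb R^d$, with source law $P_{\mathcal S}$ and target law $Q$. Write $\rho(x)$ for the participation probability, $\pi(x)$ for the propensity score, and $\sigma_a^2(x)$ for the conditional outcome variance in arm $a$. The conditional average treatment effect $\theta(x)$ is common to both populations.

For a subset $B$, let $Q_B=Q(\cdot\mid B)$ and $\theta_{B,\mathcal T}=\int\theta\,dQ_B$. The score and efficiency bound of Chen, Chen and Yu (2021) are

$$
\kappa(x)=\frac{1-\rho(x)}{\rho(x)}\left\{\frac{\sigma_1^2(x)}{\pi(x)}+\frac{\sigma_0^2(x)}{1-\pi(x)}\right\},
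\qquad
V(B)=\frac{\int_B\kappa\,dQ}{\mathbb P(S=0)\,Q(B)^2}.
$$

Their simplified score sets $\sigma_0^2=\sigma_1^2=1$. We take $V$ as the selection criterion and do not need the probabilities to be bounded away from zero.

**Assumption 1.** On $\mathcal X$, $0<\rho<1$ and $0<\kappa<\infty$. Also $\int\kappa^{-1}dQ<\infty$.

The integrability is automatic for the simplified score. Assumption 1 is in force throughout, and all subsets are measurable with $Q(B)>0$ and $V(B)<\infty$.

Let $B^*$ minimize $V$, and define the *variance inflation* $K(B)=V(B)/V(B^*)$. The set $B^*$ satisfies

$$
\kappa\le 2\,\mathbb E_{Q_B}\kappa\quad Q\text{-almost everywhere on }B. \tag{1}
$$

So do the other cut-offs that Chen, Chen and Yu describe as reasonable.

### 2.2 The population that requires no generalization

Define $P_0(dx)\propto Q(dx)/\kappa(x)$. By Bayes' rule the participation odds cancel:

$$
P_0(dx)\propto\left\{\frac{\sigma_1^2(x)}{\pi(x)}+\frac{\sigma_0^2(x)}{1-\pi(x)}\right\}^{-1}P_{\mathcal S}(dx).
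$$

Thus $P_0$ does not depend on the target. It is the optimally weighted source population of Crump and others (2006). For the simplified score it is the overlap population of Li, Morgan and Zaslavsky (2018). If $\pi$ is also constant, it is $P_{\mathcal S}$ itself.

The effect $\theta_0=\int\theta\,dP_0$ can be estimated without any target data, and the corresponding bound is $V_0=\{\mathbb P(S=0)\int\kappa^{-1}dQ\}^{-1}$. With $L=dQ/dP_0\propto\kappa$, put

$$
R(B)=\frac{V(B)}{V_0}=\frac{\int_BL\,dQ}{Q(B)^2}=1+\chi^2(Q_B\,\|\,P_0),
\qquad R_*=R(B^*).
$$

We use two measures of how far $Q_B$ lies from $P_0$. The *reach* of $B$ is the largest standardized mean difference,

$$
D(B)=\sup_{u\ne0}\frac{\mathbb E_{Q_B}(u^\top X)-\mathbb E_{P_0}(u^\top X)}{\operatorname{sd}_{P_0}(u^\top X)}.
$$

For a positive definite $\Sigma$, let $W$ be the quadratic Wasserstein distance in the norm $(x^\top\Sigma^{-1}x)^{1/2}$.

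Both measures control the estimand. If $\theta$ is linear, then $|\theta_{B,\mathcal T}-\theta_0|\le D(B)\operatorname{sd}_{P_0}(\theta)$. If $\theta$ is $M$-Lipschitz in the above norm, then $|\theta_{B,\mathcal T}-\theta_0|\le M\,W(Q_B,P_0)$.

## 3. Main Results

### 3.1 Randomized trials with normal covariates

Consider first a trial with constant $\pi$ and the simplified score, so that $P_0=P_{\mathcal S}$.

**Theorem 1.** *Suppose $P_0$ and $Q$ are normal with common covariance $\Sigma$, and their means are at Mahalanobis distance $\Delta>0$.*

*(a) For every subset $B$, with $\delta=\{2\log K(B)\}^{1/2}$,*

$$
D(B)\le\delta+\min\left\{\frac{\log2}{2},\ \frac1{(2\Delta-\delta)_+}\right\}.
$$

*In particular, $D(B^*)\le\min\{(\log 2)/2,\ 1/(2\Delta)\}<0.35$.*

*(b) For every $c\ge0$ there are sublevel sets $B$ of the score such that, as $\Delta\to\infty$,*

$$
2\log K(B)\to c^2,\qquad D(B)\to c,\qquad W^2(Q_B,P_0)\to1+c^2 .
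$$

*For $c=0$ one may take $B=B^*$. Moreover, $R_*/\Delta\to(\pi/2)^{1/2}$.*

The whole target has reach $\Delta$. The optimal subset therefore closes at most a fraction $1/(2\Delta^2)$ of the gap in means. For a distant target and linear effect modification, its ATE is essentially the trial ATE, although its efficiency bound is about $1.25\Delta$ times as large.

Part (b) shows that (a) is asymptotically exact. It also shows that, for distant targets, raising the score cut-off is an optimal way to exchange variance for reach.

### 3.2 Observational sources and log-concave targets

Neither normality nor randomization is needed for the distance to be bounded.

**Assumption 2.** The set $\mathcal X$ is convex, $Q$ has a log-concave density $e^{-U}$ on it, and $\log\kappa$ is convex.

Suppose $\rho$ and $\pi$ follow logistic regressions and the variances are constant or log-linear. Then $\kappa$ is a sum of exponentials of affine functions, so $\log\kappa$ is convex whatever the coefficients. Define

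$$
a(B)=\begin{cases}1+\log K(B),&\text{if }B\text{ satisfies (1)},\\[2pt] 1+\log\{27K(B)/8\},&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Suppose Assumption 2 holds, and let $B$ be any subset.*

*(a) If $U(x)-x^\top\Sigma^{-1}x/2$ is convex, then*

$$
W^2(Q_B,P_0)\le2a(B)\le2\log K(B)+4.44 .
$$

*In particular, $W(Q_{B^*},P_0)\le\sqrt2$.*

*(b) Without further conditions,*

$$
D(B)\le a(B)+\{8a(B)\}^{1/2}.
$$

*In particular, $D(B^*)\le1+\sqrt8$.*

These bounds involve neither the dimension nor the regression coefficients. Part (a) covers every normal target, as well as simulation designs (P1) and (P2) of Chen, Chen and Yu.

For comparison, Talagrand's inequality for the strongly log-concave law $P_0$ (Otto and Villani, 2000) gives $W^2\le2\log K(B)+2\log R_*$. The second term is unbounded by Theorem 1(b), and Theorem 2(a) replaces it with an absolute constant.

The leading coefficients are optimal. In (a), Theorem 1(b) attains $2\log K+1$ in the limit. In (b), take $\kappa$ constant, $Q$ standard exponential and $B=[c,\infty)$, which gives $D(B)=\log K(B)=c$. Section 6.5 shows that convexity of $\log\kappa$ cannot be dropped.

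### 3.3 Arbitrary distributions

Without Assumption 2 the distance need not be bounded, but a sharp constraint remains. Let KL denote Kullback–Leibler divergence, and put

$$
\Psi(r)=r-\frac1r-\log r-\Big(1-\frac1r\Big)\log2,\qquad r\ge1 .
$$

**Theorem 3.** *(a) We always have $\Psi(R_*)\le \mathrm{KL}(P_0\|Q)$. For each $r\ge1$, equality holds for some randomized trial and target with $R_*=r$.*

*(b) Consequently,*

$$
\chi^2(Q_{B^*}\|P_0)\le\frac{\mathrm{KL}(P_0\|Q)}{1-\log2},
$$

*and the constant is optimal. Also*

$$
\mathrm{KL}(Q_{B^*}\|P_0)\le\log\{1+3.26\,\mathrm{KL}(P_0\|Q)\}.
$$

By Jensen's inequality, the untrimmed ratio $R(\mathcal X)$ is at least $\exp\{\mathrm{KL}(Q\|P_0)\}$. After optimal trimming it is at most linear in the reverse divergence. The cost of this gain is that the selected subpopulation diverges from $P_0$ only logarithmically.

## 4. Numerical Illustration

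Table 1 evaluates the closed forms of Section 6.2. The bound $(\log 2)/2=0.347$ is nearly attained at $\Delta=0.5$. At $\Delta=1$ the optimal subset keeps more than half of the target, yet closes only 30% of the gap in means.

**Table 1.** The optimal subset in the setting of Theorem 1 (rounded).

| $\Delta$ | Target retained | $D(B^*)$ | $D(B^*)/\Delta$ | $R_*$ | $R(\mathcal X)$ |
|---|---|---|---|---|---|
| 0.5 | 92% | 0.34 | 67% | 1.2 | 1.3 |
| 1 | 56% | 0.30 | 30% | 1.7 | 2.7 |
| 2 | 9% | 0.20 | 10% | 2.8 | 55 |
| 3 | 0.6% | 0.15 | 5% | 4.0 | 8100 |

The C-TraC analysis of Chen, Chen and Yu shows a similar pattern. Their benchmark augmented weighting estimates are $-7.4$ percentage points for the whole target and $-1.7$ for the selected 64%. The crude difference in their source sample is $42/206-109/507$, or $-1.1$ points. These estimates are noisy and the last is unadjusted, so the comparison is only illustrative.

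## 5. Discussion

A large retained proportion is weak evidence that an effect has been generalized. We suggest reporting the reach $D(B)$ next to $D(\mathcal X)$. With the simplified score, neither requires outcome data.

Our results also strengthen the case, made informally by Chen, Chen and Yu, for a cut-off above the optimum. For a distant normal target the optimum has almost no reach, whereas a 10% increase in variance buys 0.44 standard deviations. Further reach $D$ costs a factor of about $e^{D^2/2}$, however the subset is chosen.

The proofs of Theorems 2 and 3 do not require $\kappa$ to be the true score. They apply to a fitted or misspecified score held fixed, with $V$ and $P_0\propto Q/\kappa$ computed from it. They also apply to the single-population score $1/\{\pi(1-\pi)\}$. In that case Theorem 2 bounds the distance between the trimmed population of Crump and others and the overlap population.

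All our statements concern population quantities. Assumption 2 excludes discrete covariates, for which only Theorem 3 applies. We have not found the best additive constants in Theorem 2. For $W(Q_{B^*},P_0)$, the best constant lies between $1$ and $\sqrt2$.

## 6. Supplementary Materials

### 6.1 The optimal subset

We first record the known characterization of $B^*$ in the form we need. For every $B$,

$$
\frac1{R(B)}=\max_{c>0}\frac4{c^2}\int_B(c-L)\,dQ,
$$

with the maximum at $c=2\mathbb E_{Q_B}L$. Taking the supremum over $B$ gives

$$
\frac1{R_*}=\max_{c>0}\frac4{c^2}\,\mathbb E_Q(c-L)_+ . \tag{2}
$$

The function on the right equals $4\mathbb E_{P_0}\{(L/c)(1-L/c)_+\}$. By bounded convergence it is continuous and vanishes at $0$ and $\infty$. Its maximum is therefore attained, and a minimizer of $R$ exists.

Comparing the two displays shows that, up to null sets, any minimizer $B$ lies between $\{L<c\}$ and $\{L\le c\}$ for $c=2\mathbb E_{Q_B}L$. This gives (1).

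### 6.2 Proof of Theorem 1

By an affine change of variables, take $P_0=N(0,I)$ and $Q=N(b,I)$ with $b=(\Delta,0,\dots,0)^\top$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and survival function, and set

$$
h=\varphi/\bar\Phi,\qquad \eta(y)=h(y)-y,\qquad v=1-h'.
$$

Then $h'=h\eta$, $\eta'=-v$ and $h''=h(\eta^2-v)$. Sampford (1953) proved that $0<h'<1$ and $h''>0$ on $\mathbb R$. Hence $v$ and $\eta$ are positive and decreasing, with $v<\eta^2$ and $\eta<1/h$.

*Step 1: $v\le\eta/2$.* The positive function $w=v/\eta=1/\eta-h$ is less than $\min(\eta,1/\eta)$, so it tends to zero at $\pm\infty$. At its maximum, $0=w'=w/\eta-h\eta$. Therefore

$$
w=h\eta^2=\eta(1-v)=\eta-w\eta^2 ,
$$

and $w=\eta/(1+\eta^2)\le1/2$.

*Step 2: the optimal subset.* By Section 6.1, $B^*$ is a half-space $\{X_1\le\Delta-y\}$. For such a half-space,

$$
R=e^{\Delta^2}\frac{\bar\Phi(y+\Delta)}{\bar\Phi(y)^2},
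\qquad
\frac{\partial\log R}{\partial y}=2h(y)-h(y+\Delta). \tag{3}
$$

As $y$ increases, $\log\{h(y+\Delta)/h(y)\}=\int_y^{y+\Delta}\eta$ decreases from $\infty$ to $0$, with strictly negative derivative. So the minimizing $y$ is unique, depends smoothly on $\Delta$, and solves

$$
h(y+\Delta)=2h(y),\qquad\text{that is,}\qquad\int_y^{y+\Delta}\eta=\log2 .
$$

The mean of $X_1$ under $Q_{B^*}$ is then

$$
m(\Delta)=\Delta-h(y)=\eta(y)-\eta(y+\Delta)=\int_y^{y+\Delta}v>0 .
$$

The other coordinates have mean zero, so $D(B^*)=m$. Step 1 gives $m\le(\log2)/2$.

On $[y,y+\Delta]$ we also have $v\le v(y)^{1/2}\eta$. Thus $m^2\le(\log2)^2v(y)\le v(y)/2$. Using $h\eta=1-v$,

$$
m\,h(y)=\{1-v(y)\}-\tfrac12\{1-v(y+\Delta)\}\le\tfrac12-\tfrac12v(y).
$$

Hence $m\Delta=m^2+m\,h(y)\le1/2$. This proves (a) when $K(B)=1$.

Write $R_*(\Delta)$ for the optimal value. Differentiating (3) at the optimum gives

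$$
\frac{d}{d\Delta}\log R_*(\Delta)=2\Delta-h(y+\Delta)=2m(\Delta). \tag{4}
$$

Since $1\le R_*(\Delta)\le e^{\Delta^2}$, this function is continuous at zero.

*Step 3: arbitrary subsets.* For $u\in\mathbb R^d$, evaluate the same set $B$ with source $N(2u,I)$ and target $N(b+u,I)$. Their densities are proportional to the original ones times $e^{2u^\top x}$ and $e^{u^\top x}$, respectively. The new value of $R(B)$ is

$$
R(B)\,e^{2|u|^2}\big(\mathbb E_{Q_B}e^{u^\top X}\big)^{-2},
$$

and it must be at least $R_*(|b-u|)$. Taking logarithms and using Jensen's inequality,

$$
2u^\top\mathbb E_{Q_B}X\le\log K(B)+2|u|^2+\log R_*(\Delta)-\log R_*(|b-u|).
$$

Suppose $\delta>0$, and choose $u$ of length $\delta/2$ in the direction of $\mathbb E_{Q_B}X$. By (4),

$$
\delta D(B)\le\delta^2+2\int_{(\Delta-\delta/2)_+}^{\Delta}m(t)\,dt .
$$

The two bounds on $m$ from Step 2 now give (a).

*Step 4: sharpness.* For $B=\{X_1\le c\}$, formula (3) becomes

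$$
R(B)=\frac{h(\Delta-c)^2}{h(2\Delta-c)\varphi(c)}\sim\frac{\Delta}{2\varphi(c)},
$$

uniformly for bounded $c$. At the optimum, $h(y)=\Delta-m\to\infty$, so the optimal threshold $\Delta-y=m+\eta(y)$ tends to zero. This gives the asymptotics of $R_*$ and shows that $K(B)\to e^{c^2/2}$.

Under $Q_B$, the variable $X_1$ has mean $c-\eta(\Delta-c)\to c$ and variance $v(\Delta-c)\to0$. The remaining coordinates are standard normal and independent of $X_1$ under both $Q_B$ and $P_0$. Hence $D(B)\to c$ and $W^2\to1+c^2$. The same argument applies to the optimal threshold, with limit $c=0$. ∎

### 6.3 Proof of Theorem 2

Let $g=\log L$ and define

$$
C_t=\{x\in\mathcal X:g(x)\le t\},\qquad f(t)=e^{-t}Q(C_t).
$$

For a density $p$ on $\mathbb R$, write $H(p)=-\int p\log p$.

**Lemma 1.** *Let $X\sim P_0$ and let $\mathcal E$ be an independent standard exponential variable. Then $f$ is the density of $g(X)+\mathcal E$, and*

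$$
P_0=\int Q_{C_t}\,f(t)\,dt,\qquad \int f^2\le\frac1{2R_*}.
$$

*In particular, $H(f)\ge\log(2R_*)$.*

The mixture representation is the one used in slice sampling (Neal, 2003). The inequality is where optimality of $B^*$ enters.

*Proof.* The density of $g(X)+\mathcal E$ at $t$ is $\mathbb E_{P_0}\{e^{g-t}1(g\le t)\}=f(t)$. The mixture identity follows from $\int e^{-t}1(g\le t)\,dt=e^{-g}$.

By the definition of $R_*$, we have $Q(C_t)^2\le R_*^{-1}\int_{C_t}e^g\,dQ$. Multiplying by $e^{-2t}$ and integrating gives

$$
\int f^2\le\frac1{R_*}\int e^g\,\frac{e^{-2g}}2\,dQ=\frac1{2R_*}.
$$

Finally, $H(f)\ge-\log\int f^2$ by Jensen's inequality. ∎

For a subset $B'$ on which $L$ is essentially bounded, put

$$
\Gamma(B')=1+\log\frac{\operatorname{ess\,sup}_{B'}L}{2R_*\,Q(B')}.
$$

**Lemma 2.** *Up to a null set, every $B$ has a countable partition $(B_j)$ such that $\sum_jp_j\Gamma(B_j)\le a(B)$, where $p_j=Q_B(B_j)>0$.*

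*Proof.* Let $\bar L=\mathbb E_{Q_B}L=K(B)R_*Q(B)$. If (1) holds, use the trivial partition.

Otherwise take $B_j=B\cap\{(j-1)\bar L<L\le j\bar L\}$ for $j\ge1$, omitting null sets. Then $\sum_j p_j(j-1)\le1$ and

$$
\sum_jp_j\Gamma(B_j)\le1+\log\frac{K(B)}2+\sum_jp_j\log\frac j{p_j}.
$$

By Jensen's inequality,

$$
\sum_jp_j\log\frac j{p_j}\le\log3+\sum_jp_j\log\frac{j\,3^{1-j}}{p_j}\le\log3+\log\sum_{j\ge1}j\,3^{1-j}=\log\frac{27}4 .\qquad∎
$$

We also use a standard fact about a log-concave density $p=e^{-\phi}$ on $\mathbb R$. If $p(t)>0$, then

$$
\int(s-t)\phi'(s)p(s)\,ds\le1,\qquad\log p(t)\le1-H(p). \tag{5}
$$

To see this, let the support have endpoints $s_0\le t\le s_1$. Integration by parts shows that the integral equals $1-(s_1-t)p(s_1-)-(t-s_0)p(s_0+)$, where infinite endpoints contribute zero. The second inequality follows by integrating $\phi(t)\ge\phi(s)+(t-s)\phi'(s)$ against $p$.

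Under Assumption 2, the function $e^{-t-U(x)}1(x\in C_t)$ is jointly log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\phi=-\log f$ is convex.

**Part (a).** We use displacement convexity of relative entropy (McCann, 1997; Villani, 2003, Theorem 5.15). Let $\mu_0,\mu_1$ have finite second moments and finite divergence from $Q$. Let $(X_0,X_1)$ be an optimal coupling, and let $\mu_\tau$ be the law of $(1-\tau)X_0+\tau X_1$. Under the condition in (a), for $0\le\tau\le1$,

$$
\mathrm{KL}(\mu_\tau\|Q)\le(1-\tau)\mathrm{KL}(\mu_0\|Q)+\tau \mathrm{KL}(\mu_1\|Q)-\frac{\tau(1-\tau)}2W^2(\mu_0,\mu_1).
$$

Fix $B'$ with $t=\operatorname{ess\,sup}_{B'}g<\infty$, so that $f(t)>0$. For $s$ with $f(s)>0$, take $\mu_0=Q_{C_s}$ and $\mu_1=Q_{B'}$.

Since $g$ is convex, $\mu_\tau$ is concentrated on $C_{s+\tau(t-s)}$. Hence $\mathrm{KL}(\mu_\tau\|Q)\ge-\log Q(C_{s+\tau(t-s)})$. Adding $s+\tau(t-s)$ to both sides of the convexity inequality gives

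$$
\phi\{s+\tau(t-s)\}\le(1-\tau)\phi(s)+\tau\{t-\log Q(B')\}-\frac{\tau(1-\tau)}2W^2(Q_{C_s},Q_{B'}).
$$

Subtract $\phi(s)$, divide by $\tau$, and let $\tau\downarrow0$. For almost every such $s$,

$$
\tfrac12W^2(Q_{C_s},Q_{B'})\le t-\log Q(B')-\phi(s)+(s-t)\phi'(s).
$$

Now integrate against $f(s)$. Because $W^2$ is convex under mixtures, Lemma 1 and (5) give

$$
\tfrac12W^2(P_0,Q_{B'})\le t-\log Q(B')-H(f)+1\le\Gamma(B').
$$

Apply this to each $B_j$ of Lemma 2 and average with weights $p_j$. The result is $W^2(Q_B,P_0)\le2a(B)$. Finally, $2+2\log(27/8)<4.44$.

**Part (b).** The law $P_0$ has the log-concave density $e^{-U-g}$. Let $\xi$ be an affine function of $X$ with mean zero and variance one under $P_0$. Define

$$
\Lambda(\lambda)=\log\mathbb E_{P_0}e^{\lambda\xi},\qquad dP_\lambda=e^{\lambda\xi-\Lambda(\lambda)}dP_0 .
$$

A centered real log-concave variable $Z$ satisfies $\mathbb EZ^3\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan, 2015). Applied under $P_\lambda$, this gives $\{(\Lambda'')^{-1/2}\}'\ge-1$. Since $\Lambda''(0)=1$, we obtain $\Lambda''(\lambda)\le(1-\lambda)^{-2}$ and

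$$
\Lambda(\lambda)\ge0,\qquad\Lambda'(\lambda)\le\frac\lambda{1-\lambda}\qquad(0\le\lambda<1). \tag{6}
$$

Here $\Lambda$ is finite on all of $[0,1)$. If its domain ended at some $\lambda_1<1$, these bounds and monotone convergence would make $\Lambda(\lambda_1)$ finite. The log-concave law $P_{\lambda_1}$ would then have an exponential moment, extending the domain.

For $0<\lambda<1$, the density of $g(X)+\mathcal E$ under $P_\lambda$ is

$$
f_\lambda(t)=e^{-t-\Lambda(\lambda)}\int_{C_t}e^{\lambda\xi}\,dQ .
$$

It is log-concave by Prékopa's theorem. Lemma 1, Jensen's inequality under $f_\lambda$, and the data processing inequality give

$$
\log(2R_*)\le-\log\int\frac{f^2}{f_\lambda}\,f_\lambda\le H(f_\lambda)+2\mathrm{KL}(f_\lambda\|f)\le H(f_\lambda)+2(\lambda\Lambda'-\Lambda).
$$

Take $B'$ and $t$ as in part (a). By Jensen's inequality, (5), the last display and (6),

$$
\begin{aligned}
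\lambda\,\mathbb E_{Q_{B'}}\xi
&\le t+\Lambda+\log f_\lambda(t)-\log Q(B')\\
&\le\Gamma(B')+2\lambda\Lambda'-\Lambda
\ \le\ \Gamma(B')+\frac{2\lambda^2}{1-\lambda}.
\end{aligned}
$$

Average over the partition of Lemma 2 and take the supremum over $\xi$:

$$
D(B)\le\frac{a(B)}\lambda+\frac{2\lambda}{1-\lambda}.
$$

The choice $1/\lambda=1+\{2/a(B)\}^{1/2}$ completes the proof. ∎

### 6.4 Proof of Theorem 3

Put $r=R_*$, $u_0=e^{-2(r-1)}$ and $\alpha=ru_0$. For $Z$ uniform on $[0,1]$, define

$$
L_0=\alpha\,1(Z\le u_0)+2rZ\,1(Z>u_0).
$$

Direct integration gives

$$
\mathbb E\,L_0^{-1}=1,\qquad \mathbb E(-L_0^{-1}\log L_0)=\Psi(r),\qquad \mathbb E(c-L_0)_+\le\frac{c^2}{4r}\quad(c>0). \tag{7}
$$

The last inequality is an equality for $2\alpha\le c\le2r$. Below that interval its left side is $u_0(c-\alpha)_+$, and above it the left side is $c-r$.

By (2), $\mathbb E_Q(c-L)_+\le c^2/(4r)$. Therefore

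$$
\mathbb E_Q\min(L,c)\ge\mathbb E\min(L_0,c) \tag{8}
$$

for $2\alpha\le c\le2r$. Since $L_0\le2r$, inequality (8) holds for all $c\ge2\alpha$.

Let $\psi(z)=\{\log(2/z)-2\}/z$. Its derivatives are

$$
\psi'(z)=\frac{1+\log(z/2)}{z^2},\qquad\psi''(z)=-\frac{1+2\log(z/2)}{z^3}.
$$

The tangent at $z=1$ has slope $1-\log2$ and meets the graph again at $z=2$. Define $\psi_0$ to be this tangent on $[0,2]$ and to be $\psi$ on $[2,\infty)$.

The function $\psi$ is convex up to $2/\sqrt e\in(1,2)$ and concave afterwards. Hence $\psi\ge\psi_0$, with equality on $\{1\}\cup[2,\infty)$. This set contains every value of $L_0/\alpha$.

Since $\psi'(2)=1/4<1-\log2$, the function $\psi_0$ is increasing and concave, with slope tending to zero. It can therefore be written as

$$
\psi_0(z)=\psi_0(0)+\int_{[2,\infty)}\min(z,c)\,\omega(dc)
$$

for a nonnegative measure $\omega$. By (8),

$$
\mathbb E_Q\psi(L/\alpha)\ge\mathbb E_Q\psi_0(L/\alpha)\ge\mathbb E\psi_0(L_0/\alpha)=\mathbb E\psi(L_0/\alpha).
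$$

The left side equals $\alpha\{\log(2\alpha)-2+\mathrm{KL}(P_0\|Q)\}$. By (7), the right side equals $\alpha\{\log(2\alpha)-2+\Psi(r)\}$. This proves the inequality in (a).

For equality, take a uniform target on $[0,1]$ and a trial with covariate density $1/L_0$. Then (2) and (7) give $R_*=r$ and $\mathrm{KL}(P_0\|Q)=\Psi(r)$.

For (b), note that $\Psi(1)=0$ and

$$
\Psi'(r)=1-\frac1r+\frac{1-\log2}{r^2}\ge1-\log2=\Psi'(1)\qquad(r\ge1).
$$

This gives the $\chi^2$ bound. Letting $r\downarrow1$ in the equality case shows that its constant is optimal. The last claim follows from $\mathrm{KL}\le\log(1+\chi^2)$. ∎

### 6.5 Convexity of the log score cannot be dropped

Fix $c>0$, and take $P_0=N(0,1)$ and $\kappa(x)\propto\exp\{-M(c-x)_+\}$. The target $Q$ then satisfies the condition in Theorem 2(a) with $\Sigma=1$. As $M\to\infty$, we have $R(\mathbb R)\to1/\bar\Phi(c)$.

For $B\subset(-\infty,c]$, the law $Q_B$ is the same as in Theorem 1 with $\Delta=M$. Thus $R(B)\ge R_*(M)\to\infty$. By Section 6.1, $B^*$ must contain $(-\infty,c)$ for large $M$. Hence $D(B^*)\ge c-\eta(M-c)\to c$, and $c$ is arbitrary.
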